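\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diam}{\operatorname{Diam}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\emph{#1.}\ }

\title{A Nearly Sharp Bound on the Complexity of Shallow Exponential Nets on General Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case number of exponential neurons needed to approximate a continuous function on a compact subset of $\R^d$. Suppose that the function varies by at most $\eps/2$ over distances less than $\delta$, and that the set has diameter at most $n\delta$ and is covered by $N$ balls of radius $\delta$. Then about $nN^{1-1/d}$ neurons give accuracy $\eps$, in place of the classical $n^d$. We prove a matching lower bound, with no restriction on the weights, for all $N$ between a power of $\log n$ and $n^d$.
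\end{abstract}

\section{Introduction, Results}

Networks with one hidden layer can approximate any continuous function on any compact set. Their necessary size is well studied when the set is a cube or a ball. A general compact set may fill only a small part of the cube around it, and one would like to know how many neurons this saves. This paper answers the question for the exponential transfer function.

Let $d\ge2$, let $K\subset\R^d$ be nonempty and compact, let $f:K\to\R$ be continuous, and let $\eps>0$. We write $\|f\|_K=\sup_K|f|$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. The function and the set enter our bounds through the following quantities.

\begin{definition}
The \emph{inverse modulus of continuity} $\omega^{-1}(f,\eps)$ is the supremum of all $\delta$ such that $|f(x)-f(y)|\le\eps$ whenever $x,y\in K$ and $|x-y|<\delta$. The \emph{covering number} $\mathcal N(K,\delta)$ is the least number of closed balls of radius $\delta$ that cover $K$.
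\end{definition}

Fix numbers $\delta>0$ and $n,N\ge1$ with
\begin{equation}\label{eq:data}
\delta\le\omega^{-1}(f,\eps/2),\qquad \Diam(K)\le n\delta,\qquad \mathcal N(K,\delta)\le N .
\end{equation}
One can always take $N\le Cn^d$. Theorem \ref{thm:upper} gives a network of accuracy $\eps$ whose number of neurons satisfies
\begin{equation}\label{eq:upper}
h\le C\,nN^{1-1/d}\,\log^{2d+2}\Bigl(3N+\frac{\|f\|_K}{\eps}\Bigr).
\end{equation}
Theorem \ref{thm:lower} shows that only the logarithmic factor can be improved. For large $n$ and $\log^{6d+8}n\le N\le n^d$, there are $K$ and $f$ satisfying \eqref{eq:data} and $\|f\|_K\le3\eps$ for which even accuracy $2\eps$ requires
\begin{equation}\label{eq:lower}
h\ge\frac{nN^{1-1/d}}{\log^{6d+7}n}.
\end{equation}

The setting is that of Hakl and Fojt\'{\i}k \cite{HF}. Their bound for accuracy $2\eps$ contains the factor $(2/\eps)^{\gamma d}$, where $\gamma=3\sqrt d\,(4+\frac32\log_2d)\Diam(K)/\delta$, so it is exponential in $n$. The best general order known to us comes from polynomial approximation on a cube containing $K$. For Lipschitz functions, with $\delta$ proportional to $\eps$, Mhaskar's theorem \cite{M96} gives $h\le Cn^d$. Petrushev \cite{P} and recently Li, Mao and Xu \cite{LMX} obtain the same order in $L^2$ on domains by other constructions. Bound \eqref{eq:upper} saves the factor $(n^d/N)^{1-1/d}$, apart from logarithms. This is a power of $n$ on every set of upper box dimension less than $d$. When $N$ is comparable to $n^d$, the classical bound remains better by the logarithmic factor.

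Rates governed by the dimension of $K$ are known for deep ReLU networks \cite{NI,NL}. For shallow networks, Mhaskar \cite{M20} obtains rates free of the ambient dimension when the target has an integral representation by the neurons. Lower bounds on cubes and balls are usually proved by counting sign patterns, as in Maiorov and Meir \cite{MM}. Counting alone cannot give \eqref{eq:lower}. Only $C^N$ functions of the class in question are distinguishable at accuracy $\eps$, while $nN^{1-1/d}$ exceeds $N$ by the factor $nN^{-1/d}$.

For the upper bound we write a smoothed version of $f$ as an average of ridge functions, using Radon inversion, and sample the directions by Maurey's method, familiar from Barron \cite{B}. About $N^{1-1/d}$ directions suffice, because this bounds the average size of the largest hyperplane section of a set of volume $N$. That estimate is of the type proved by Oberlin and Stein \cite{OS}. Each direction then costs about $n$ neurons.

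For the lower bound we show that, up to a relative error $e^{-T}$, the local spectrum of any sum of $h$ real exponentials lies in about $h/T$ cubes of side about $T$. A function with such a spectrum is controlled by its values on a sparse set. We place copies of this set at all dyadic scales around the origin, and deduce that the network has only about $hr$ degrees of freedom on the central cube of side $r$.

\section{Constructive Approximation on a General Compact Set}

\begin{definition}
For $h\in\mathbb N$, the functions computed by a shallow network with $h$ exponential neurons form the set
\[
G_{\exp,h}=\Bigl\{x\mapsto\sum_{j=1}^hc_je^{w_j\cdot x}:\ c_j\in\R,\ w_j\in\R^d\Bigr\}.
\]
Biases are absorbed into the coefficients $c_j$.
\end{definition}

We put $Q(r)=[-r,r]^d$ and $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. The \emph{spectrum} of a function is the support of its Fourier transform. If $F\in L^2(\R^k)$, $k\le d$, has spectrum in $\{|\xi|\le\Omega\}$, the Cauchy--Schwarz inequality gives
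\begin{equation}\label{eq:nik}
\|F\|_\infty\le C\Omega^{k/2}\|F\|_2 .
\end{equation}
One step of the construction is the following weighted approximation by ridge functions.

\begin{lemma}\label{lem:step}
Let $V,\Omega\ge2$. Let $F:\R^d\to\R$ and $\chi:\R^d\to[0,1]$ be continuous and integrable, with spectra in $\{|\xi|\le\Omega\}$, and let $\int\chi\le V$. Then there is a function $U(x)=\sum_{i=1}^ru_i(\theta_i\cdot x)$, with unit vectors $\theta_i$, such that
\begin{enumerate}
\item each $u_i$ is real with spectrum in $[-\Omega,\Omega]$, and $\sum_i\|u_i\|_\infty\le C\Omega^{d/2}\|F\|_2$;
\item $\|\chi(F-U)\|_2\le e^{-1}\|F\|_2$;
\item $r\le C\Omega^{d-1}V^{1-1/d}\sqrt{\log(V\Omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $F\ne0$, and let $d\theta$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives
\[
F(x)=\int F_\theta(\theta\cdot x)\,d\theta,\qquad
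F_\theta(t)=c\int_\R\widehat F(s\theta)|s|^{d-1}e^{ist}\,ds .
\]
The functions $F_\theta$ are real. By Plancherel's theorem,
\[
S^2:=\int\|F_\theta\|_2^2\,d\theta\le C\Omega^{d-1}\|F\|_2^2 .
\]
The image of the measure $\chi\,dx$ under $x\mapsto\theta\cdot x$ has Fourier transform $\widehat\chi(s\theta)$. Its density is therefore at most $M_\theta:=\int_\R|\widehat\chi(s\theta)|\,ds$. Put $a=V^{-1/d}$. We use $|\widehat\chi|\le V$ for $|\xi|\le a$, and the Cauchy--Schwarz inequality with $\|\widehat\chi\|_2^2\le CV$ for $|\xi|>a$. This gives
\begin{align*}
\int M_\theta\,d\theta=C\int|\widehat\chi(\xi)||\xi|^{1-d}d\xi
&\le CVa+C\Bigl(V\int_a^\Omega s^{1-d}ds\Bigr)^{1/2}\\
&\le CV^{1-1/d}\sqrt{\log(V\Omega)},
\end{align*}
since $\int_a^\Omega s^{1-d}ds\le a^{2-d}\log(\Omega/a)$.

Draw $\theta_1,\dots,\theta_r$ independently with density $p(\theta)=\frac12(1+\|F_\theta\|_2^2/S^2)$, and put $u_i=F_{\theta_i}/(rp(\theta_i))$. As $p(\theta)\ge\|F_\theta\|_2/S$, we have $\|u_i\|_2\le S/r$, and claim 1 follows from \eqref{eq:nik}. Moreover $\mathbb EU(x)=F(x)$ and $p\ge\frac12$, so
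\[
\mathbb E\int\chi|F-U|^2dx
\le\frac1r\int\frac{M_\theta\|F_\theta\|_2^2}{p(\theta)}\,d\theta
\le\frac{2S^2}{r}\int M_\theta\,d\theta .
\]
The right side is at most $e^{-2}\|F\|_2^2$ for some $r$ as in claim 3. Since $\chi^2\le\chi$, some outcome satisfies claim 2.
\end{proof}

The weighted residual $\chi(F-U)$ again has bounded spectrum, so the lemma can be applied to it in turn. After logarithmically many steps the residual is uniformly small.

\begin{theorem}\label{thm:upper}
Let $K\subset\R^d$ be compact, $f:K\to\R$ continuous and $\eps>0$, and let $\delta,n,N$ satisfy \eqref{eq:data}. Then there is $g\in G_{\exp,h}$ with $\|f-g\|_K<\eps$ and
\[
h\le C\,nN^{1-1/d}\,\log^{2d+2}\Bigl(3N+\frac{\|f\|_K}{\eps}\Bigr).
\]
\end{theorem}

\begin{proof}
By scaling and translation, assume $\eps=\delta=1$ and $0\in K$. Put $M=\|f\|_K$ and $q=\lceil C_2\log(3N+M)\rceil$, where $C_2=C_2(d)$ will be chosen large. Let $\phi_q$ and $C_1$ be as in Lemma \ref{lem:kernel}.

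\proofpart{Smoothing}
The set $E=\{y:\operatorname{dist}(y,K)<\frac12\}$ has volume at most $CN$. Define
\[
f_0(y)=\sup\{f(z):z\in K,\ |z-y|<\tfrac12\}\quad\text{for }y\in E,
\]
and $f_0=0$ elsewhere. This function is lower semicontinuous on $E$, hence measurable. If $x\in K$ and $|y-x|<\frac12$, then $|f_0(y)-f(x)|\le\frac12$. Thus $F_0=f_0*\phi_q$ and $\chi=1_E*\phi_q$ satisfy
\[
\|f-F_0\|_K\le\tfrac12+2Me^{-q},\qquad \|F_0\|_2\le CM\sqrt N,\qquad \int\chi\le CN,
\]
and $\chi\ge1-e^{-q}$ on $K$.

\proofpart{Iteration}
For $0\le j<q$, let $U_j$ be given by Lemma \ref{lem:step} for $F_j$ and $\chi$, with spectral radius $(j+1)C_1q$. Put $F_{j+1}=\chi(F_j-U_j)$. This function is integrable and has spectrum in $\{|\xi|\le(j+2)C_1q\}$, so the procedure can continue. All spectral radii are at most $\Omega:=2C_1q^2$, and $\|F_j\|_2\le e^{-j}\|F_0\|_2$. On $K$ we have
\[
F_0-\sum_{j<q}U_j=F_q+\frac{1-\chi}{\chi}\sum_{j<q}F_{j+1}.
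\]
By \eqref{eq:nik}, the right side is bounded in modulus by $Ce^{-q}\Omega^{d/2}\|F_0\|_2$.

\proofpart{Passage to exponentials}
The function $\sum_jU_j$ is a sum of terms $u(\theta\cdot x)$ whose sup norms add up to at most $C\Omega^{d/2}\|F_0\|_2$. Put $k=\lceil e^2\Omega n\rceil\ge q$. By Bernstein's inequality $\|u^{(k)}\|_\infty\le\Omega^k\|u\|_\infty$, the Taylor polynomial of $u$ of degree $k-1$ approximates $u$ on $[-n,n]$ within
\[
\frac{(\Omega n)^k}{k!}\|u\|_\infty\le e^{-q}\|u\|_\infty .
\]
After this replacement in all terms, the total error on $K$ is at most $\frac12+Ce^{-q}q^dM\sqrt N$. This is at most $\frac34$ if $C_2$ is large.

In each polynomial, replace the variable $t$ by $(e^{\gamma t}-1)/\gamma$. For small $\gamma>0$ the error stays below $1$, and each term becomes a combination of $k$ exponentials. Their total number is at most
\[
q\cdot C\Omega^{d-1}N^{1-1/d}\sqrt q\cdot k\le Cq^{2d+2}\,nN^{1-1/d}.\qedhere
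\]
\end{proof}

Taking $\delta$ proportional to $\eps^{1/\alpha}$ gives the following improvement of the order $\eps^{-d/\alpha}$.

\begin{corollary}\label{cor:box}
Let $K$ have upper box dimension $D$, and let $f$ be H\"older continuous on $K$ with exponent $\alpha\in(0,1]$. As $\eps\to0$, accuracy $\eps$ is attained with $\eps^{-(1+D-D/d)/\alpha-o(1)}$ exponential neurons.
\end{corollary}

Some dependence on $\|f\|_K/\eps$ in Theorem \ref{thm:upper} is unavoidable. Let $K=\{0\}\cup(\{-1,1\}^d+Q(\frac12))$, let $f(0)=M>\eps$, and let $f=0$ elsewhere on $K$. Then $\omega^{-1}(f,\eps/2)$ does not depend on $M$, but by Lemma \ref{lem:corner} accuracy $2\eps$ forces $M-2\eps\le2\eps(18h)^{dh}$. In particular, the formula in \cite{HF}, which does not contain $\|f\|_K$, needs an additional hypothesis when $K$ is disconnected.

\section{Optimality of the Number of Neurons}

Write $e_\xi(x)=e^{i\xi\cdot x}$. A \emph{trigonometric polynomial} is a finite sum $\sum_{\xi\in\Z^d}a_\xi e_\xi$ with complex coefficients.

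\begin{definition}
The class $\mathcal T(m,\sigma,\Lambda)$ consists of the trigonometric polynomials whose spectrum lies in $Q(\Lambda)$ and is covered by at most $m$ translates of $Q(\sigma)$.
\end{definition}

Our first goal is to approximate every network by a member of such a class. For this we separate most oscillations $e_\xi$ from all neurons by a convolution of a few measures. The idea is an analytic counterpart of separating points by products of forms through matroid partition, as in Nagel and Trok \cite{NT}. The normalization in the proof is a regularized version of that of Barthe \cite{Ba} and Forster \cite{F}. The greedy selection is in the spirit of restricted invertibility \cite{BT}.

\begin{lemma}\label{lem:sep}
Let $w_1,\dots,w_h\in\R^d$ be distinct, and let $A\ge1$ and $T\ge64\log(2h)$ be integers. For all $\xi\in\frac\pi A\Z^d$, with at most $CA^d(1+h\log(2h)/T)$ exceptions, there are complex measures $\mu_1,\dots,\mu_T$ on $Q(1)$ such that
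\begin{enumerate}
\item each $\mu_t$ has total variation at most $2$, and $\int e_\xi\,d\mu_t=1$;
\item for each $j$ there is $t$ with $\int e^{w_j\cdot x}d\mu_t(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=T/(32\log(2h))\ge2$. We work in the complex space $L^2(Q(1),2^{-d}dx)$, in which the functions $v_j(x)=e^{w_j\cdot x}$ are linearly independent.

\proofpart{Normalization}
For $s\in\R^h$ let $\Sigma=I+\sum_je^{s_j}v_jv_j^*$. If $\gamma>0$ is the least eigenvalue of the Gram matrix of the $v_j$, then $\det\Sigma\ge\prod_j(1+\gamma e^{s_j})$. Hence $\log\det\Sigma-R^{-1}\sum_js_j$ tends to infinity with $|s|$. Fix $s$ at a minimum. Differentiation gives $e^{s_j}\langle\Sigma^{-1}v_j,v_j\rangle=1/R$. So the vectors $u_j=(Re^{s_j})^{1/2}\Sigma^{-1/2}v_j$ have norm one, and
\begin{equation}\label{eq:frame}
\sum_ju_ju_j^*=R(I-\Sigma^{-1})\le RI,\qquad \operatorname{tr}(I-\Sigma^{-1})=h/R .
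\end{equation}
The functions $e_\xi$, $\xi\in\frac\pi A\Z^d$, form $A^d$ orthonormal bases. By \eqref{eq:frame}, at most $2A^dh/R$ of them satisfy $\|\Sigma^{-1/2}e_\xi\|^2<\frac12$. We exclude these $\xi$, and also the at most $CA^d$ lattice points in $Q(2)$. Fix any other $\xi$. We say that a measure \emph{removes} $j$ if it satisfies claim 1 and annihilates $v_j$.

\proofpart{Removing many indices}
Suppose that $H\ge16R$ indices remain. We select $k=\lfloor H/(16R)\rfloor$ of them, one at a time. At each stage, let $\Pi$ be the projection onto the orthogonal complement of the vectors $u_j$ selected so far in this round, and let $y=\Pi\Sigma^{-1/2}e_\xi$. By \eqref{eq:frame},
\[
\sum_j\|(I-\Pi)u_j\|^2\le Rk\le H/16,\qquad \sum_j|\langle y,u_j\rangle|^2\le R\|y\|^2 .
\]
So at most $H/8$ indices have $\|\Pi u_j\|^2<\frac12$, and at most $H/2$ have $|\langle y,u_j\rangle|^2>2R\|y\|^2/H$. Select a remaining index of neither kind. It has not been selected before, and it lowers $\|y\|^2$ by
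\[
\frac{|\langle y,u_j\rangle|^2}{\|\Pi u_j\|^2}\le\frac{4R}{H}\|y\|^2 .
\]
After $k$ selections, $\|y\|^2\ge\frac12(1-4Rk/H)\ge\frac14$. The function $p=\Sigma^{-1/2}y/\|y\|^2$ then has norm at most $2$, satisfies $\langle e_\xi,p\rangle=1$, and is orthogonal to the selected $v_j$. Thus $2^{-d}\,\overline p\,dx$ removes $k\ge H/(32R)$ indices. After at most $1+32R\log h$ such rounds, fewer than $16R$ indices remain.

\proofpart{Removing one index}
Here we use that the weights are real. For real $a,b$ with $|b|\ge2$,
\[
\frac{\bigl|\frac12\int_{-1}^1e^{(a+ib)t}dt\bigr|^2}{\frac12\int_{-1}^1e^{2at}dt}
\le\frac{a\coth a}{a^2+b^2}\le\frac{1+|a|}{a^2+4}\le\frac12 ,
\]
where $a\coth a$ is read as $1$ at $a=0$. Apply this in a coordinate with $|\xi_i|\ge2$, and the Cauchy--Schwarz inequality in the others. We get $|\langle e_\xi,v_j\rangle|^2\le\frac12\|v_j\|^2$. The component $y$ of $e_\xi$ orthogonal to $v_j$ therefore has $\|y\|^2\ge\frac12$, and $p=y/\|y\|^2$ gives a measure that removes $j$.

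In total we have used at most $1+32R\log h+16R\le T$ measures. Complete the list with copies of the Dirac measure $\delta_0$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $0<\kappa<\rho\le1$, and let $T\ge d+64\log(2h/\kappa)$ be an integer. Let $g\in G_{\exp,h}$ satisfy $\|g\|_{Q(\rho)}\le e^T$. Then there are a function $\chi:\R^d\to[0,1]$, equal to $1$ on $Q(\rho-\kappa)$ and to $0$ outside $Q(\rho)$, and a polynomial
\[
P\in\mathcal T\Bigl(C+\frac{Ch\log(2h)}T,\ \frac{2\pi T}\kappa,\ \frac{ChT}\kappa\Bigr)
\]
such that $\|P-\chi g\|_{Q(4)}\le e^{-T}$.
\end{lemma}

\begin{proof}
We may assume that $g$ has $h$ distinct weights $w_j$, allowing zero coefficients. Let $A=A(d)$ be a large integer, chosen at the end, and put $\ell=\kappa/(4AT)$. Let $\beta$ be the uniform probability density on $Q(A\ell)$, and define
\[
\chi=1_{Q(\rho-3\kappa/4)}*\beta^{*T}.
\]
Then $\chi=1$ on $Q(\rho-\kappa)$, and $\chi$ is supported in $Q(\rho-\kappa/2)$. The $2\pi$-periodization of $\chi g$ agrees with $\chi g$ on $Q(4)$. Its Fourier coefficients are $a_\eta=(2\pi)^{-d}\int\chi ge_{-\eta}$.

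\proofpart{Frequencies outside the exceptional cubes}
Apply Lemma \ref{lem:sep} to the points $\ell w_j$, and dilate the measures by $\ell$. We obtain measures on $Q(\ell)$ for the weights $w_j$ and all nonexceptional $\xi\in\frac{\pi}{A\ell}\Z^d$. Let $Z$ be the union of the cubes $\xi+Q(\frac\pi{2A\ell})$ over the exceptional $\xi$, and note that $\frac\pi{2A\ell}=2\pi T/\kappa$. Given $\eta\notin Z$, choose a nonexceptional $\xi$ with $|\xi-\eta|_\infty\le\frac\pi{2A\ell}$. Take its measures $\mu_t$ and put $\nu_t=\delta_0-\mu_t$.

The polynomial in $T$ variables
\[
\Psi(z)=1-\prod_{t=1}^T(1-z_t)\sum_{|\alpha|<T}z^\alpha
\]
contains only monomials of degrees $T,\dots,2T-1$. The moduli of its coefficients sum to at most $2^T\binom{2T-1}{T}\le8^T$. It equals $1$ whenever some $z_t=1$. Let $\nu=\Psi(\nu_1,\dots,\nu_T)$, where products are convolutions. This measure is supported in $Q(2T\ell)\subset Q(\kappa/2)$, and $\int e^{w_j\cdot y}d\nu(y)=1$ for all $j$. Hence $g(x)=\int g(x+y)\,d\nu(y)$, and
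\begin{equation}\label{eq:coef}
|a_\eta|=(2\pi)^{-d}\Bigl|\int g\cdot\bigl((\chi e_{-\eta})*\nu\bigr)\Bigr|
\le(2\pi)^{-d}e^T\|(\chi e_{-\eta})*\nu\|_1 .
\end{equation}
Since $\int e_\xi\,d\mu_t=1$,
\[
\bigl((\beta e_{-\eta})*\nu_t\bigr)(x)
=e_{-\eta}(x)\int\bigl(\beta(x)e_\xi(y)-\beta(x-y)e_\eta(y)\bigr)\,d\mu_t(y).
\]
For $y\in Q(\ell)$ we have $|e_\xi(y)-e_\eta(y)|\le\pi d/(2A)$ and $\|\beta-\beta(\cdot-y)\|_1\le d/A$. Therefore $\|(\beta e_{-\eta})*\nu_t\|_1\le6d/A$.

Now $\chi e_{-\eta}$ is the convolution of $T$ copies of $\beta e_{-\eta}$ with a function of $L^1$ norm at most $2^d$. In each monomial of $\nu$, pair $T$ of the factors with these copies. Fewer than $T$ factors are left, each of total variation at most $3$. So \eqref{eq:coef} gives
\begin{equation}\label{eq:good}
|a_\eta|\le e^T(144d/A)^T\qquad(\eta\notin Z).
\end{equation}

\proofpart{High frequencies}
Let $k\le T$. The derivative $\partial_i\beta$ is a measure of total variation $1/(A\ell)$, so $\|\partial_i^k\chi\|_\infty\le(4T/\kappa)^k$. Applying Lemma \ref{lem:BE} $k$ times, with $r=\kappa/(2T)$, gives $|\partial_i^kg|\le e^T(4hT/\kappa)^k$ on $Q(\rho-\kappa/2)$. Put $\Lambda_0=AhT/\kappa$. Leibniz's rule and $T$ integrations by parts yield
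\begin{equation}\label{eq:high}
|a_\eta|\le e^T\Bigl(\frac{8\Lambda_0}{A|\eta|_\infty}\Bigr)^T\qquad(\eta\ne0).
\end{equation}

Let $P$ be the sum of the terms $a_\eta e_\eta$ with $\eta\in Z\cap Q(\Lambda_0)$. We have $T\ge d+1$ and $\Lambda_0\le Ae^{2T}$. By \eqref{eq:good} and \eqref{eq:high}, the moduli of the omitted coefficients sum to at most
\[
C\Lambda_0^de^T(144d/A)^T\le CA^d\bigl(144de^{2d+1}/A\bigr)^T,
\]
with $C$ independent of $A$. For large $A=A(d)$, this is at most $e^{-T}$ for every $T\ge d+1$.
\end{proof}

The next lemma bounds a trigonometric polynomial by its values near a finite set. The size of this set depends on the number of cubes covering the spectrum. The side of those cubes enters only the constant and the size of the neighbourhood.

\begin{lemma}\label{lem:sample}
Let $s\ge1$ and $\Lambda\ge3$ be integers. There is $X\subset Q(\pi)$ with $|X|\le Cs\log^4\Lambda$ that has the following property. If $t\in\mathbb N$ and the spectrum of a trigonometric polynomial $P$ lies in $Q(\Lambda)$ and is covered by $s$ integer translates of $\{0,\dots,t-1\}^d$, then
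\[
\|P\|_\infty\le\exp(Ct\log^3\Lambda)\,\|P\|_{X+Q(Ct\Lambda^{-1}\log\Lambda)} .
\]
\end{lemma}

\begin{proof}
Take $X$ from Lemma \ref{lem:RIP}, for polynomials with $8s$ terms. Write $P=\sum a_\xi e_\xi$ and assume $\max|a_\xi|=1$. We construct a combination of nearby translates of $P$ that has essentially only $8s$ terms.

Choose an integer $k\le C\log\Lambda$ with $2^{-k}(2\Lambda+1)^d\le\frac14$, and put
\[
b_\xi=|a_\xi|^{1/k},\qquad \Gamma=2(8\Lambda)^{dt},\qquad S_l=\{\xi:b_\xi\ge\Gamma^{-l}\}.
\]
Since $1\le|S_0|\le|S_1|\le\dots\le(2\Lambda+1)^d$, some $l\le C\log\Lambda$ satisfies $|S_{l+1}|\le2|S_l|$. One of the $s$ translates, say $B$, meets $S_l$ in a set $S$ with $|S|\ge|S_{l+1}|/(2s)$.

Put $z(\xi)=(e^{i\xi_1/\Lambda},\dots,e^{i\xi_d/\Lambda})$. Let $L_\eta$ be the tensor-product Lagrange polynomials for the grid $z(B\cap Q(\Lambda))$. They have degree less than $t$ in each variable. Distinct nodes in one coordinate are at distance at least $1/(2\Lambda)$, so the coefficients of $L_\eta$ have $\ell^1$ norm at most $(4\Lambda)^{dt}$.

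As $p$ ranges over the span of $\{L_\eta:\eta\in S\}$, the vectors $u_\xi=p(z(\xi))b_\xi$ form a subspace of $\ell^2(S_{l+1})$ of dimension $|S|$. The largest diagonal entry of the orthogonal projection onto this subspace is at least $1/(2s)$. Dividing the corresponding column by that entry, we obtain $p$ with
\[
\max_{\xi\in S_{l+1}}|u_\xi|=1,\qquad\sum_{\xi\in S_{l+1}}|u_\xi|^2\le2s .
\]
We have $p=\sum_{\eta\in S}p(z(\eta))L_\eta$, and $|p(z(\eta))|\le\Gamma^l$ for $\eta\in S$. Hence the coefficients of $p$ have $\ell^1$ norm at most $t^d(4\Lambda)^{dt}\Gamma^l\le\Gamma^{l+1}/2$. It follows that $|p(z(\xi))|b_\xi\le\frac12$ outside $S_{l+1}$. Inside $S_{l+1}$, this inequality fails at no more than $8s$ points.

Consider $P'=\sum_\xi p(z(\xi))^ka_\xi e_\xi$. One of its coefficients has modulus $1$, and all but at most $8s$ have modulus at most $2^{-k}$. Lemma \ref{lem:RIP}, applied to the large terms, gives $\|P'\|_X\ge\frac12-\frac14$. On the other hand, writing $p^k=\sum c_\alpha z^\alpha$, we have
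\[
P'(x)=\sum_\alpha c_\alpha P(x+\alpha/\Lambda),\qquad|\alpha|_\infty\le kt,\qquad\sum_\alpha|c_\alpha|\le\Gamma^{(l+1)k}.
\]
The claim follows from $\Gamma^{(l+1)k}\le\exp(Ct\log^3\Lambda)$ and $\|P\|_\infty\le(2\Lambda+1)^d$.
\end{proof}

A network that is bounded on a sparse set may be very large in the gaps. We first reduce this growth by alternating Lemmas \ref{lem:spec} and \ref{lem:sample}. The remaining growth is small enough to let us pass to smaller and smaller cubes while hardly enlarging the spectrum.

\begin{theorem}\label{thm:lower}
There is $n_0=n_0(d)$ with the following property. Let $n\ge n_0$, $\log^{6d+8}n\le N\le n^d$ and $\eps>0$. Then there are a compact set $K\subset\R^d$, a function $f:K\to\R$ and $\delta>0$ satisfying \eqref{eq:data} and
\[
\|f\|_K\le3\eps,\qquad|f(x)-f(y)|\le\frac{\eps}{2\delta}|x-y|\quad(x,y\in K),
\]
such that every $g\in G_{\exp,h}$ with $\|f-g\|_K<2\eps$ has
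\[
h\ge\frac{nN^{1-1/d}}{\log^{6d+7}n}.
\]
\end{theorem}

\begin{proof}
Assume $\eps=1$. All estimates below hold once $n$ is large in terms of $d$. Put
\[
\lambda=\log n,\quad\delta=\frac{8\sqrt d}n,\quad\Lambda=\lceil n^{2d+2}\rceil,\quad
s=\Bigl\lfloor\frac N{\lambda^6}\Bigr\rfloor,\quad m=\Bigl\lfloor\frac N{\lambda^{6d+7}}\Bigr\rfloor .
\]
Let $J$ be the integer with $4nN^{-1/d}\le2^J<8nN^{-1/d}$. Then $4\le2^J\le n$ and $m\ge\lambda-1$.

\proofpart{The set and the function}
Take $X$ from Lemma \ref{lem:sample} and define
\[
K_0=\Bigl(\{-1,1\}^d\cup\bigcup_{j=1}^J2^{-j}X\Bigr)+Q(1/n).
\]
This is a union of at most $CN/\lambda$ cubes, each contained in a ball of radius $\delta$. Let $Y$ consist of the points of $12\delta\Z^d\cap Q(2^{-J})$ at distance at least $12\delta$ from $K_0$. The distance condition excludes at most $CN/\lambda$ points, so $cN\le|Y|\le N/2$. The set $K=K_0\cup Y\subset Q(4)$ has $\Diam(K)\le n\delta$ and $\mathcal N(K,\delta)\le N$.

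Consider the strict sign patterns of $(\operatorname{Re}P(2^Jy))_{y\in Y}$, where $P$ is a trigonometric polynomial with at most $s$ terms and spectrum in $Q(\Lambda)$. Since $|Y|$ hyperplanes divide $\R^{2s}$ into at most $(|Y|+1)^{2s}$ open regions, the number of these patterns is at most
\[
(2\Lambda+1)^{ds}(|Y|+1)^{2s}\le e^{Cs\lambda}<2^{|Y|}.
\]
Choose $\zeta:Y\to\{-1,1\}$ that is not among them. Put $f=3\zeta$ on $Y$ and $f=0$ on $K_0$. This function has the stated properties.

Suppose that $g\in G_{\exp,h}$ satisfies $\|f-g\|_K<2$. Then $\|g\|_{K_0}\le2$, and $\zeta g>1$ on $Y$. Since $m2^J\ge nN^{1-1/d}\lambda^{-6d-7}$, it suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
h\le m2^J .
\end{equation}
Note that \eqref{eq:contra} implies $h\le n^d$.

\proofpart{An estimate at one scale}
For $1\le j\le J$, call a trigonometric polynomial $P$ \emph{$j$-localized} if
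\[
\|P\|_{K_0}\le3\qquad\text{and}\qquad|P|\le n^{-d-1}\ \text{ on }Q(4)\setminus Q(2^{1-j}).
\]
Let $P=\sum a_\xi e_\xi\in\mathcal T(m,2^j\tau,\Lambda)$ be $j$-localized, with $\lambda^6\le\tau\le\Lambda/n$. We claim that
\begin{equation}\label{eq:scale}
\|P\|_\infty\le\exp(C\tau/\lambda^3).
\end{equation}
Define
\[
P^\sharp(x)=\sum_{z\in\{0,\dots,2^j-1\}^d}P\bigl(2^{-j}(x+2\pi z)\bigr)=2^{jd}\sum_\xi a_{2^j\xi}\,e_\xi(x).
\]
Then $P^\sharp\in\mathcal T(m,\tau,\Lambda)$. For $x\in Q(4)$ and $z\ne0$, the argument of $P$ lies outside $Q(2^{1-j})+2\pi\Z^d$, because $2\pi-4>2$. Hence
\begin{equation}\label{eq:sharp}
|P^\sharp(x)-P(2^{-j}x)|\le2^{jd}n^{-d-1}\le1/n\qquad(x\in Q(4)).
\end{equation}
In particular, $|P^\sharp|\le4$ on $X+Q(1/n)$. Put $t=\lceil\tau/\lambda^6\rceil$. The spectrum of $P^\sharp$ is covered by $Cm\lambda^{6d}\le s$ integer translates of $\{0,\dots,t-1\}^d$, and $Ct\Lambda^{-1}\log\Lambda\le1/n$. Lemma \ref{lem:sample} gives $\|P^\sharp\|_\infty\le\exp(C\tau/\lambda^3)$. Now \eqref{eq:sharp} bounds $P$ on $Q(2^{1-j})$, and $P$ is small on the rest of $Q(\pi)$. This proves \eqref{eq:scale}.

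\proofpart{Growth of the network}
Put $\kappa=\lambda^{-2}$ and $T_*=2^J\lceil\lambda^4\rceil\le n^{d+1}$. Suppose that $\|g\|_{Q(\rho)}\le e^T$, where $\frac34\le\rho\le1$ and $T$ is an integer in $[T_*,2n^{d+1}]$. By \eqref{eq:contra},
\[
C+Ch\log(2h)/T\le C+Cm/\lambda^3\le m,\qquad ChT/\kappa\le\Lambda/2 .
\]
Also $e^{-T}\le n^{-d-1}$. So Lemma \ref{lem:spec} gives a $1$-localized polynomial
\begin{equation}\label{eq:P}
P\in\mathcal T(m,2\pi T\lambda^2,\Lambda/2)\qquad\text{with}\qquad\|P-g\|_{Q(\rho-\kappa)}\le1/n .
\end{equation}
By \eqref{eq:scale} with $j=1$, we have $\|P\|_\infty\le e^{CT/\lambda}$. Therefore $\|g\|_{Q(\rho-\kappa)}\le e^{T/2}$.

Lemma \ref{lem:corner} gives the initial bound $\|g\|_{Q(1)}\le2(9hn)^{dh}\le\exp(n^{d+1})$. Start with $\rho=1$ and $T=2^iT_*\in[n^{d+1},2n^{d+1})$, and repeat the preceding step $i\le C\lambda$ times. Since $i\kappa\le\frac14$, we obtain
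\[
\|g\|_{Q(3/4)}\le e^{T_*}.
\]

\proofpart{Descent to the central cube}
Let $P_1$ be the polynomial \eqref{eq:P} for $\rho=\frac34$ and $T=T_*$. Put $\sigma=2\pi T_*\lambda^2$, so that $\lambda^6\le2^{-J}\sigma\le C\lambda^6$. For $j\le J$ we construct $j$-localized polynomials
\[
P_j\in\mathcal T\Bigl(m,\ \sigma+\frac{j\sigma}J,\ \frac\Lambda2+\frac{j\sigma}J\Bigr)\subset\mathcal T(m,2\sigma,\Lambda).
\]
Given $P_j$ with $j<J$, put $q=\lceil2^{-j}\sigma/\lambda^2\rceil\ge\lambda^4$. By \eqref{eq:scale},
\[
e^{-q}\|P_j\|_\infty\le e^{-q+Cq/\lambda}\le n^{-d-1}.
\]
Let $\psi$ be the convolution of the indicator of $Q(3\cdot2^{-j-2})+2\pi\Z^d$ with the density $2^{(j+1)d}\phi_q(2^{j+1}\,\cdot)$, where $\phi_q$ comes from Lemma \ref{lem:kernel}. Then $\psi$ is a trigonometric polynomial with spectrum in $Q(C\sigma/\lambda^2)\subset Q(\sigma/J)$. Moreover $0\le\psi\le1$, and
\[
\psi\ge1-e^{-q}\ \text{ on }Q(2^{-j-1}),\qquad\psi\le e^{-q}\ \text{ on }Q(4)\setminus Q(2^{-j}).
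\]
So $P_{j+1}=\psi P_j$ belongs to the required class and is $(j+1)$-localized. On $Q(2^{-J})$ it differs from $P_j$ by at most $n^{-d-1}$.

Finally, form $P_J^\sharp$ with $j=J$. It belongs to $\mathcal T(m,C\lambda^6,\Lambda)$, so it has at most $Cm\lambda^{6d}\le s$ terms. By \eqref{eq:sharp} and \eqref{eq:P}, every $y\in Y$ satisfies
\[
|P_J^\sharp(2^Jy)-g(y)|\le2/n+Jn^{-d-1}<1 .
\]
Since $\zeta g>1$ on $Y$, the numbers $\operatorname{Re}P_J^\sharp(2^Jy)$ have the strict sign pattern $\zeta$. This contradicts the choice of $\zeta$.
\end{proof}

\section{Conclusion}

Theorems \ref{thm:upper} and \ref{thm:lower} identify $nN^{1-1/d}$, up to logarithmic factors, as the worst-case size of a shallow exponential network under the conditions \eqref{eq:data}. A small covering number reduces the size of the network, but it does not remove the dependence on the diameter. Even a set covered by polylogarithmically many balls can require almost $n$ neurons.

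Several questions remain. We have not optimized the powers of the logarithms, nor tracked the dependence of the constants on $d$. The bounds concern the worst case, and special sets, such as subsets of a line, need fewer neurons. Finally, the set in Theorem \ref{thm:lower} depends on $n$, and its covering number is prescribed at the single scale $\delta$. The theorem therefore does not decide whether the exponent in Corollary \ref{cor:box} is optimal for fixed sets of a given box dimension.

\appendix
\section{Necessary Lemmas}

We collect two elementary statements and two published results used above. The first statement describes a standard kernel of Jackson type.

\begin{lemma}\label{lem:kernel}
There is $C_1=C_1(d)\ge2$ such that, for every $q\in\mathbb N$, some bounded continuous probability density $\phi_q$ on $\R^d$ has spectrum in $\{|\xi|\le C_1q\}$ and satisfies $\int_{|x|\ge1/2}\phi_q\le e^{-q}$.
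\end{lemma}

\begin{proof}
Put $b=2ed$. The function $(\sin u/u)^{2q}$ has spectrum in $[-2q,2q]$ and integral at least $2(\sin1)^{2q}\ge2^{1-q}$. Its integral over $|u|\ge b$ is at most $2b^{-q}$. After normalization, this tail has probability at most $(2/b)^q\le e^{-q}/d$. Take $d$ independent variables with this law, and let $\phi_q$ be the density of their vector divided by $2b\sqrt d$.
\end{proof}

The second is a crude inequality of Remez type that does not depend on the size of the weights.

\begin{lemma}\label{lem:corner}
If $g\in G_{\exp,h}$ and $0<r\le1$, then
\[
\|g\|_{Q(1)}\le(9h/r)^{dh}\,\|g\|_{\{-1,1\}^d+Q(r)} .
\]
\end{lemma}

\begin{proof}
Consider a sequence $a_i=\sum_{l=1}^hc_lz_l^i$, $0\le i\le k$, with all $z_l>0$ and $k\ge h$. Suppose that its first $h$ and last $h$ entries have modulus at most $1$. We show by induction on $h$ that $|a_i|\le(2k+1)^h$ for all $i$. For $h=0$ the sequence vanishes. For $h\ge1$, put $b_i=a_{i+1}-z_ha_i$ if $z_h\le1$, and $b_i=a_i-a_{i+1}/z_h$ otherwise. This is a sum of $h-1$ geometric sequences, and its first and last $h-1$ entries have modulus at most $2$. So $|b_i|\le2(2k+1)^{h-1}$. Solve the recursion for $a_i$ from the left in the first case and from the right in the second. This gives $|a_i|\le1+2k(2k+1)^{h-1}\le(2k+1)^h$.

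In one variable, given $x\in[-1,1]$, apply this to the values of $g$ on $(x+\frac rh\Z)\cap[-1-r,1+r]$. Here $2k+1\le9h/r$, and the first and last $h$ points lie within distance $r$ of $-1$ and $1$, respectively. The lemma follows by treating the $d$ coordinates in turn.
\end{proof}

\begin{lemma}[Borwein and Erd\'elyi \cite{BE}]\label{lem:BE}
Let $u(t)=c_0+\sum_{j=1}^hc_je^{\lambda_jt}$ with real $c_j,\lambda_j$. Then, for all $y\in\R$ and $r>0$,
\[
|u'(y)|\le\frac{2h-1}{r}\,\|u\|_{[y-r,y+r]} .
\]
\end{lemma}

The last statement is the restricted isometry property of random samples of a bounded orthonormal system, applied to $\{e_\xi:\xi\in\Z^d\cap Q(\Lambda)\}$. It goes back to Rudelson and Vershynin \cite{RV}; see \cite[Theorem 12.31]{FR} for the form needed here.

\begin{lemma}\label{lem:RIP}
For all integers $s\ge1$ and $\Lambda\ge3$ there is a nonempty set $X\subset Q(\pi)$ with $|X|\le Cs\log^4\Lambda$ such that
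\[
\frac1{|X|}\sum_{x\in X}|P(x)|^2\ge\frac14\sum_\xi|a_\xi|^2
\]
for every trigonometric polynomial $P=\sum a_\xi e_\xi$ with at most $s$ terms and spectrum in $Q(\Lambda)$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{HF} F. Hakl and V. Fojt\'{\i}k. A general constructive upper bound on shallow neural nets complexity. arXiv:2510.06372, 2025.
\bibitem{M96} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8 (1996), 164--177.
\bibitem{P} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30 (1998), 155--189.
\bibitem{LMX} J. Li, T. Mao and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.
\bibitem{NI} R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21 (2020).
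\bibitem{NL} T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
\bibitem{M20} H. N. Mhaskar. Dimension independent bounds for general shallow networks. arXiv:1908.09880, 2019.
\bibitem{MM} V. E. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.} 13 (2000), 79--103.
\bibitem{B} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{OS} D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.} 31 (1982), 641--650.
\bibitem{NT} U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. arXiv:1611.06279, 2016.
\bibitem{Ba} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
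\bibitem{F} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002), 612--625.
\bibitem{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57 (1987), 137--224.
\bibitem{BE} P. Borwein and T. Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.} 476 (1996), 127--141.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing.} Birkh\"auser, 2013.
\end{thebibliography}

\end{document}
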